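\documentclass[pre,twocolumn,amsmath,amssymb,floatfix]{revtex4-2}

\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The number of strategies that can coexist in fair games with a mate-finding Allee term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many strategies can coexist, at equilibrium or through oscillations of any kind, in the replicator equation at constant density with logistic crowding and a mate-finding Allee effect of strength $a$. We solve the problem for fair games, in which all strategies earn the same against the uniform mixture. The answer depends on an upper bound $\delta$ on the surplus of the game, which generalizes the excess of wins over losses in rock-paper-scissors. In any fair zero-sum game, $n$ strategies coexist if and only if $n<1+\sqrt{1+1/a}$. Otherwise almost every orbit converges to the boundary, so that neither cycles nor chaos can maintain them. We also obtain the exact, finite limit for every $\delta<0$. For $\delta>0$ the limit disappears. For each $n\ge1+\sqrt{1+1/a}$, an explicit cyclic game has a stable limit cycle on which all $n$ strategies dominate in turn, whenever its surplus is positive and smaller than a constant that depends on $a$ but not on $n$. For $n>1+\sqrt{1+1/a}$ and small surplus, no fair game has a stable interior equilibrium. The results extend to a crowding shared among the types, with a shifted threshold.
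\end{abstract}

\maketitle

\section{Introduction}

In the replicator equation with linear fitness~\cite{TaylorJonker,HS}, zero-sum competition sets no limit on diversity. If the game has an interior equilibrium, a conserved quantity keeps every interior orbit away from the boundary, however many strategies there are~\cite{AkinLosert}. This property underlies the theories that attribute the coexistence of many species to intransitive competition~\cite{AllesinaLevine}.

The difficulty of finding mates~\cite{Dennis} works in the opposite direction, since the more types share a habitat, the rarer most of them must be. Its consequences for coexistence, and those of other costs of rarity, have been studied in several community models~\cite{HopfHopf,ZhouZhang,Schreiber,Aubier}. A limit on diversity that we deduce from equilibria, however, need not hold for the dynamics. The best known example is the competitive exclusion principle, which fails on cycles and chaotic attractors~\cite{Armstrong,Huisman,Shimada}.

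Our starting point is the model of Kuperman~\cite{Kuperman}, who showed that mate finding and type-specific crowding at constant total density lead to
\begin{equation}
\begin{split}
\dot x_i&=x_i(f_i-\bar f),\qquad f_i=\varphi(x_i)+(\A\x)_i,\\
\varphi(u)&=\frac{u(1-u)}{u+a}.
\end{split}
\label{eq:rep}
\end{equation}
Here $\A$ is an $n\times n$ payoff matrix, $\bar f=\sum_ix_if_i$, and $a>0$ measures the Allee effect. He found that $\varphi$ shifts the eigenvalues of the barycenter toward instability when $a>1/[n(n-2)]$, that is, when $n$ exceeds
\begin{equation}
n_*(a)=1+\sqrt{1+1/a}.
\label{eq:nstar}
\end{equation}
For rock-paper-scissors (RPS) he proved that a stable cycle surrounds the unstable barycenter when wins exceed losses, and he found numerically that the orbits go to the boundary when they do not. For $n\ge4$ his results are local. They do not tell whether $n_*$ limits the number of coexisting strategies, or only marks the point where coexistence moves from the barycenter to another attractor. To our knowledge, this question has not been raised.

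Here we answer it for the games in which the barycenter is an equilibrium, which we call fair. We assign to each game a surplus, equal in RPS to the win minus the loss (Sec.~\ref{sec:model}). Our main result is that \emph{$n\ge2$ strategies coexist in some fair game with surplus at most $\delta$ if and only if}
\begin{equation}
\delta>\min\{0,\delta_H\},\qquad \delta_H=\frac{2[an(n-2)-1]}{(1+an)^2}.
\label{eq:main}
\end{equation}
For $\delta\le0$ the local threshold is therefore a global exclusion principle, while for $\delta>0$ the number of strategies is unbounded.

We first compute the expansion of phase volume, which bounds the Simpson diversity in fair and unfair games alike (Sec.~\ref{sec:general}). We then find a density whose divergence is a weighted sum of squares, and deduce the exclusion principle (Sec.~\ref{sec:neg}). Densities of this product form are classical for linear fitness~\cite{HS,HofbauerImhof}, and the step from a density to almost every orbit follows Rantzer~\cite{Rantzer}. For a small positive surplus we construct stable cycles through all the strategies (Sec.~\ref{sec:pos}). They arise in a resonance of a heteroclinic cycle, a mechanism studied in Refs.~\cite{FieldSwift,PostlethwaiteDawes}. The analysis of Postlethwaite and Dawes for general $n$ assumes a single unstable direction at each vertex. In our games about half of the directions are unstable, and we need a different argument, which turns out to be uniform in $n$. We close with the case of shared crowding (Sec.~\ref{sec:crowd}).

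\section{Model}
\label{sec:model}

We study Eq.~\eqref{eq:rep} in the interior of the simplex, with $n\ge2$, and denote the barycenter by $\bar\x=\mathbf 1/n$. A game is \emph{fair} if $\A\bar\x\propto\mathbf 1$. This class includes all circulant games and all regular tournaments. The \emph{surplus} of a game is the smallest number $\delta$ such that
\begin{equation}
\mathbf v^{\!\top}\A\mathbf v\ge-\frac\delta2|\mathbf v|^2\qquad\text{whenever}\quad\sum_iv_i=0.
\label{eq:surplus}
\end{equation}
The basic example is a \emph{contest}, a game with $A_{ii}=0$ and $A_{ij}+A_{ji}=\delta$ for all $i\ne j$, for which Eq.~\eqref{eq:surplus} is an equality. Zero-sum games are the contests with $\delta=0$, and RPS with win $w$ and loss $l$ is a contest with $\delta=w-l$.

We say that the $n$ strategies \emph{coexist} if the initial conditions for which $\min_ix_i(t)$ does not tend to zero form a set of positive Lebesgue measure. This definition is deliberately weak, and it covers every kind of interior attractor. Whenever we prove coexistence, we do so by exhibiting a linearly stable interior equilibrium or periodic orbit.

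With $k=a(1+a)$ we can write
\begin{equation}
\varphi(u)=1+a-u-\frac{k}{u+a},
\label{eq:partial}
\end{equation}
so that $\varphi''<0<\varphi'''$, and $\varphi'$ decreases from $1/a$ to $-1/(1+a)$ on $[0,1]$. For $-2/(1+a)<\delta<2/a$, the equation $\varphi'(u)=\delta/2$ has the single solution
\begin{equation}
u_\delta=\sqrt{\frac{2k}{2+\delta}}-a\in(0,1).
\label{eq:udelta}
\end{equation}
The maximum of $\varphi$ lies at $u_0=1/n_*$, and $\delta_H=2\varphi'(1/n)$. In particular, $\delta_H\ge0$ iff $n\ge n_*$.

In a fair contest, the Jacobian at $\bar\x$ has the quadratic form $(\delta_H-\delta)|\mathbf v|^2/(2n)$ on the tangent space, in agreement with Ref.~\cite{Kuperman}. The barycenter is thus linearly stable for $\delta>\delta_H$.

\section{General properties}
\label{sec:general}

In the coordinates $\ln(x_i/x_n)$, $i<n$, the velocities $f_i-f_n$ are bounded. The derivatives of $\x$ with respect to these coordinates are the first $n-1$ columns of $\mathsf C=\mathrm{diag}(\x)-\x\x^{\!\top}$. Since $\mathsf C\mathbf 1=0$, the divergence of the flow is
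\begin{equation}
\begin{split}
T&=\mathrm{tr}\big\{[\mathrm{diag}\,\varphi'(x_i)+\A]\,\mathsf C\big\}\\
&=\sum_ix_i(1-x_i)\varphi'(x_i)+\mathrm{tr}(\A\mathsf C).
\end{split}
\label{eq:T}
\end{equation}
We also have $\mathsf C=\frac12\sum_{i,j}x_ix_j(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^{\!\top}$. If the surplus is at most $\delta$, Eq.~\eqref{eq:surplus} gives $\mathrm{tr}(\A\mathsf C)\ge-\frac\delta2(1-S)$, where $S=\sum_ix_i^2$ is the Simpson index. Hence
\begin{equation}
T\ge\sum_ix_i(1-x_i)\Big[\varphi'(x_i)-\frac\delta2\Big].
\label{eq:Tbound}
\end{equation}

A first limit on diversity follows. \emph{In every game with surplus at most $\delta$, where $-2/(1+a)<\delta<2/a$, almost every orbit satisfies}
\begin{equation}
\liminf_{t\to\infty}\frac1t\int_0^tS\,\dd t'\ge u_\delta .
\label{eq:simpson}
\end{equation}
To prove it, we note that $\psi(u)=(1-u)[\varphi'(u)-\delta/2]$ is convex, since $\psi''=(1-u)\varphi'''-2\varphi''$. It vanishes at $u_\delta$ with a negative slope $-c$, so that $\psi(u)\ge c(u_\delta-u)$ and
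\begin{equation}
T\ge\sum_ix_i\psi(x_i)\ge c\,(u_\delta-S).
\label{eq:TS}
\end{equation}
Now let $U$ be a ball in the logarithmic coordinates. By Liouville's formula, its image at time $t$ has volume $\int_U\exp(\int_0^tT\,\dd t')$. This volume is $O(t^{n-1})$, because the velocities are bounded. For each $\gamma>0$, the sum of $\exp(\int_0^tT\,\dd t'-\gamma t)$ over $t=1,2,\dots$ is therefore integrable on $U$, and hence finite almost everywhere. As $T$ is bounded, we obtain $\limsup t^{-1}\int_0^tT\,\dd t'\le0$ for almost every orbit. Together with Eq.~\eqref{eq:TS}, this gives Eq.~\eqref{eq:simpson}.

The effective number of strategies, measured by the inverse of the mean Simpson index, thus cannot exceed $1/u_\delta$. The bound is sharp up to rounding, since fair contests have a stable barycenter for every $n<1/u_\delta$. It does not restrict the total number of strategies, most of which may be rare at any given time.

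\section{Nonpositive surplus}
\label{sec:neg}

\subsection{Dulac density}

Let $\p$ be an interior equilibrium of the linear game, $\A\p\propto\mathbf 1$, and let $P=\prod_ix_i^{p_i}$. In a fair game we can take $\p=\bar\x$. Since $(\x-\p)^{\!\top}\A\p=0$, the rate $Q=\dd\ln P/\dd t=\sum_i(p_i-x_i)f_i$ reads
\begin{equation}
Q=-\sum_i(x_i-p_i)\varphi(x_i)-(\x-\p)^{\!\top}\A(\x-\p).
\label{eq:Q}
\end{equation}
Let $\nu$ be the measure with density $P^{-2}$ in the logarithmic coordinates. The divergence of the flow with respect to $\nu$ is $D=T-2Q$. The reason for the exponent $-2$ is the identity
\begin{multline}
x(1-x)\varphi'(x)+2(x-p)\varphi(x)\\
=\frac{x(1-x)}{(x+a)^2}\big[(x-p)^2+(p+a)^2\varphi'(p)\big],
\label{eq:id1}
\end{multline}
which follows at once from $(u+a)^2\varphi'(u)=a(1-2u)-u^2$. If the surplus is at most $\delta$, Eqs.~\eqref{eq:Tbound}, \eqref{eq:Q}, and \eqref{eq:id1} give
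\begin{multline}
D\ge\sum_i\frac{x_i(1-x_i)}{(x_i+a)^2}\big[(x_i-p_i)^2+(p_i+a)^2\varphi'(p_i)\big]\\
-\frac\delta2\big(1-S+2|\x-\p|^2\big),
\label{eq:D}
\end{multline}
with equality for contests. If the surplus is nonpositive and $p_i\le u_0$ for all $i$, we can set $\delta=0$, and $D>0$ at every interior point $\x\ne\p$. This covers the fair games with $n\ge n_*$.

For fair games with $n<n_*$ we need to reach $\delta=\delta_H<0$. We write $p=1/n$, $\lambda=\varphi'(p)=\delta_H/2$, $b=p+a$, $y=x+a$, and $v=x-p$. At $\delta=\delta_H$, the right side of Eq.~\eqref{eq:D} is $\sum_ih(x_i)$, with
\begin{equation}
\begin{split}
h(x)&=\frac{\varphi(x)}{y}\big[v^2-\lambda(y^2-b^2)\big]-2\lambda v^2\\
&=(1+\lambda)\frac{v^2\varphi(x)}{y}-2\lambda v\,[\varphi(x)+v],
\end{split}
\end{equation}
where we used $y^2-b^2=v(2y-v)$. By Eq.~\eqref{eq:partial}, $1+\lambda=k/b^2>0$ and $\varphi(x)+v=\varphi(p)+(1+\lambda)bv/y$. The terms $-2\lambda\varphi(p)v$ cancel in the sum over $i$, and we are left with
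\begin{equation}
D\ge(1+\lambda)\sum_i\frac{(x_i-1/n)^2}{x_i+a}\big[\varphi(x_i)-2\lambda b\big].
\label{eq:id2}
\end{equation}
Since $\lambda<0$, again $D>0$ at every interior point other than $\bar\x$.

The algebra that leads to Eq.~\eqref{eq:id2} holds for either sign of $\lambda$, and this allows an independent check. For $n=3$ the last bracket at $\bar\x$ equals $2(2-3a)/[3(1+3a)]$. It changes sign at $a=2/3$, exactly at the Bautin point of Ref.~\cite{Kuperman}.

\subsection{Exclusion principle}
\label{sec:excl}

We can now show that \emph{$\min_ix_i(t)\to0$ for almost every initial condition in each of the following cases: (i) the game is fair and its surplus is at most $\min\{0,\delta_H\}$; (ii) the surplus is nonpositive and the linear game has an interior equilibrium $\p$ with $\max_ip_i\le1/n_*$.}

In both cases $D\ge0$, with equality at one interior point at most. Let $K_m=\{\min_ix_i\ge1/m\}$, and let $K_m^t$ be the set of points that lie in $K_m$ after a time $t$. These sets are compact subsets of the interior, and Liouville's formula gives
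\begin{equation}
\frac{\dd}{\dd t}\nu(K_m^t)=-\int_{K_m^t}D\,\dd\nu .
\end{equation}
We integrate over $t\ge0$ and exchange the integrals. If $\Theta_m(\x)$ is the total time that the forward orbit of $\x$ spends in $K_m$, the result is
\begin{equation}
\int D\,\Theta_m\,\dd\nu\le\nu(K_m)<\infty .
\end{equation}
For almost every $\x$, all the $\Theta_m$ are therefore finite. The rates $\dot x_i/x_i$ are bounded, so an orbit that returns to $K_m$ at arbitrarily late times spends an infinite time in $K_{2m}$. Almost every orbit thus leaves each $K_m$ for good, as we claimed.

For fair contests with $\delta\le0$ this settles the question game by game. Either $\delta>\delta_H$ and the barycenter is stable, or the strategies do not coexist in any form. In particular, \emph{the strategies of a fair zero-sum game coexist iff $n<n_*$, whatever the payoffs}. For $n=3$, the parameters of case (i) form the closure of region V of Ref.~\cite{Kuperman}.

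\subsection{Unfair games}
\label{sec:unfair}

Some hypothesis such as fairness is necessary, since for every $n\ge3$ there are zero-sum games with a stable interior equilibrium. We choose an interior point $\x^*$ so close to the midpoint of an edge that $\sum_ix_i^*(1-x_i^*)\varphi'(x_i^*)<0$, which is possible because $\varphi'(\frac12)<0$. We set $c_i=\varphi(x_i^*)$ and $\A=\mathbf 1\mathbf c^{\!\top}-\mathbf c\mathbf 1^{\!\top}+\mathsf K$, with $\mathsf K$ antisymmetric and $\mathsf K\x^*=0$. Then $\x^*$ is an equilibrium, and by Eq.~\eqref{eq:T} its Jacobian has negative trace. In the scalar product $\sum_iv_iv_i'/x_i^*$ of the tangent space, the bilinear form of the Jacobian is $\mathrm{diag}\,\varphi'(x_i^*)+\mathsf K$, whose antisymmetric part is arbitrary. Crauel, Damm, and Ilchmann~\cite{Crauel} proved that adding a suitable antisymmetric matrix to any real matrix with negative trace moves all its eigenvalues to the open left half-plane. Some $\mathsf K$ therefore makes $\x^*$ stable. All but two of the strategies are permanently rare in this construction.

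\section{Positive surplus}
\label{sec:pos}

\subsection{Interior equilibria}
\label{sec:eq}

A small positive surplus does not restore coexistence at equilibrium. \emph{There is $\delta_1(a)>0$ such that, for every $n>n_*$, all the interior equilibria of all fair games with surplus at most $\delta_1$ are linearly unstable.}

The quantity $(1/n+a)^2\varphi'(1/n)=a(1-2/n)-1/n^2$ increases with $n$, and so it has a positive lower bound over the integers $n>n_*$. Equation~\eqref{eq:D} then gives $D\ge c_1(1-S)-\delta_1$, where $c_1>0$ depends only on $a$. At an interior equilibrium $Q=0$, and the trace of the Jacobian is $T=D$. If this trace were not positive, we would have $r\equiv1-\max_ix_i\le1-S\le\delta_1/c_1$. For small $\delta_1$ this implies $\varphi'(r)>\delta_1/2$, and Eq.~\eqref{eq:Tbound} yields
\begin{equation}
T\ge r(1-r)\big[\varphi'(1)+\varphi'(r)-\delta_1\big].
\end{equation}
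The bracket tends to $1/k>0$ as $\delta_1\to0$, which is a contradiction.

\subsection{Limit cycles}
\label{sec:cycles}

We label the strategies $0,\dots,n-1$ modulo $n$, with $n\ge3$, and consider the circulant game with $A_{jj}=0$ and
\begin{equation}
A_{j+d,j}=w-(d-1)\epsilon,\quad w=1+\delta,\quad\epsilon=\frac{2+\delta}{n-2},
\label{eq:game}
\end{equation}
for $1\le d\le n-1$. The payoffs against strategy $j$ decrease in equal steps, from $w$ for its successor to $-1$ for its predecessor. This is a fair contest with surplus $\delta$, and for $n=3$ it is RPS with $l=1$. Its advantage is that the variables $z_j=\ln(x_{j+1}/x_j)$ obey equations that involve only two neighboring frequencies,
\begin{multline}
\dot z_j=F_j\equiv(w+\epsilon)x_j+(1+\epsilon)x_{j+1}-\epsilon\\
+\varphi(x_{j+1})-\varphi(x_j).
\label{eq:z}
\end{multline}

Equation~\eqref{eq:Q}, with $\p=\bar\x$, becomes
\begin{equation}
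\begin{split}
Q&=Q_0+\frac\delta2\Big(S-\frac1n\Big),\\
Q_0&=-\sum_j\Big(x_j-\frac1n\Big)\varphi(x_j).
\end{split}
\label{eq:Q0}
\end{equation}
Near a vertex $Q_0$ vanishes and the surplus pushes the orbits inward. To find the effect of an edge, we set $\delta=0$, $x_1=u$, and $x_0=1-u$. Then $\dot u=u(1-u)[1+g(u)]$, where $g(u)=\varphi(u)-\varphi(1-u)$ satisfies $|g|\le\max\varphi<1$. The loss $-\int Q_0\,\dd t$ of $\ln P$ along the edge is
\begin{equation}
b_n=\int_0^1\frac{a+2u(1-u)-(1+2a)/n}{(u+a)(1+a-u)[1+g(u)]}\,\dd u .
\label{eq:bn}
\end{equation}
For $n=3$, $-3b_3$ is the heteroclinic integral of Ref.~\cite{Kuperman}.

The Dulac density fixes the sign of $b_n$. For $n\ge n_*$, Eq.~\eqref{eq:id1} shows that $u(1-u)g'(u)-2Q_0>0$ inside the edge. The time integral of the first term is $\int_0^1g'/(1+g)\,\dd u=0$, since $g(0)=g(1)=0$. Hence $b_n>0$. Moreover, $b_n$ increases with $n$ and has a finite limit, so for $n\ge n_*$ it lies between two positive constants that depend only on $a$.

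A periodic orbit requires the gain at the vertices to balance the loss along the edges. In Appendixes~\ref{app:pass}--\ref{app:stab} we prove that such an orbit exists and attracts in all directions. \emph{For every $a>0$ there is $\delta_0(a)>0$ such that, for all $n\ge n_*$ and $0<\delta<\delta_0$, the game \eqref{eq:game} has an interior periodic orbit with}
\begin{equation}
x_j(t+\tau)=x_{j-1}(t),\qquad\tau=\frac{2nb_n}{(n-1)\delta}+O(1),
\label{eq:cycle}
\end{equation}
\emph{whose $n-2$ nontrivial Floquet multipliers lie inside the unit circle. During a period $n\tau$, each strategy reaches a frequency $1-O(e^{-c/\delta})$. The constant $c>0$ and the error terms depend only on $a$.} Since the orbit is hyperbolic, it persists under sufficiently small changes of the payoffs.

\subsection{Maximal number of strategies}

We can now complete the proof of Eq.~\eqref{eq:main}. If $\delta\le\min\{0,\delta_H\}$, Sec.~\ref{sec:excl} excludes coexistence. If $\delta>\delta_H$, any fair contest with surplus $\delta$, for instance $A_{ij}=\delta/2$ for $i\ne j$, has a stable barycenter. In the remaining case, $0<\delta\le\delta_H$, we have $n>n_*$, and the game \eqref{eq:game} with any positive surplus below $\min\{\delta,\delta_0\}$ has a stable cycle.

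The supremum of the number of strategies that coexist in fair games with surplus at most $\delta$ is therefore
\begin{equation}
n_{\max}=\begin{cases}
1,&\delta\le-2/(1+a),\\
\lceil1/u_\delta\rceil-1,&-2/(1+a)<\delta\le0,\\
\infty,&\delta>0.
\end{cases}
\label{eq:nmax}
\end{equation}
For $a=0.01$, for example, all fair zero-sum games with $11$ strategies sustain them, and none with $12$ does.

\section{Shared crowding}
\label{sec:crowd}

Reference~\cite{Kuperman} also considers a total density fixed at a fraction $\rho\in(0,1]$ of the carrying capacity, with a weight $\kappa\in[0,1]$ for the type-specific crowding. The self-term $\varphi$ is then replaced by
\begin{equation}
\Phi(x)=(1-\rho)\frac{x}{x+\tilde a}+\kappa\rho\,\tilde\varphi(x),
\end{equation}
where $\tilde\varphi$ is $\varphi$ with $\tilde a=a/\rho$ in place of $a$. We leave out the case $(\rho,\kappa)=(1,0)$, in which $\Phi$ vanishes.

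This model reduces exactly to the previous one. Since $\tilde\varphi(x)+x=(1+\tilde a)x/(x+\tilde a)$, we have
\begin{equation}
\Phi(x)=(\kappa\rho+\varphi_1)\tilde\varphi(x)+\varphi_1x,\qquad\varphi_1=\frac{1-\rho}{1+\tilde a}.
\end{equation}
After a rescaling of time we obtain Eq.~\eqref{eq:rep} with parameter $\tilde a$ and payoff matrix $(\A+\varphi_1\mathsf I)/(\kappa\rho+\varphi_1)$. The transformation is a bijection of the fair games, and it changes a surplus $\delta$ into $(\delta-2\varphi_1)/(\kappa\rho+\varphi_1)$. By Eq.~\eqref{eq:main}, $n\ge2$ strategies coexist in some fair game with surplus at most $\delta$ iff
\begin{equation}
\delta>\min\{2\varphi_1,\,2\Phi'(1/n)\}.
\end{equation}
The jump to an unlimited number of strategies moves from $\delta=0$ to $\delta=2\varphi_1$. It occurs even for $\kappa=0$, when all the types share a single resource.

\section{Discussion}

We have shown that the number $n_*$, which Ref.~\cite{Kuperman} obtained from a linearization, is the exact limit to coexistence in fair zero-sum games, for dynamics of any complexity. We have also shown that this limit is fragile. Once a positive surplus is allowed, however small, any number of strategies can coexist on a stable cycle.

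The Simpson bound \eqref{eq:simpson} shows how these two facts fit together. It is continuous at $\delta=0$, so a small surplus leaves little additional room for strategies that are common at the same time. What the surplus allows is a succession in which each strategy is abundant for a while and very rare afterward. By Sec.~\ref{sec:eq}, for $n>n_*$ and small surplus no fair game can replace this succession by a stable equilibrium.

Our results have some limits. On the cycles \eqref{eq:cycle} the rarest frequency is exponentially small in $n/\delta$ [Eq.~\eqref{eq:small}], so that a finite population would lose strategies when this ratio is large. The cycles are locally attracting, and we have estimated neither their basins nor $\delta_0$. Equation~\eqref{eq:main} concerns games with surplus at most $\delta$, and we have not determined which fair contests with surplus exactly $\delta$ sustain their strategies when $\delta_0\le\delta\le\delta_H$. Finally, the exclusion principle does not say which strategies become rare, and the whole analysis assumes a constant total density.

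\appendix

\section{Passage along an edge}
\label{app:pass}

In the appendixes $a$ is fixed, $n\ge n_*$, $0<\delta\le1$, and $\A$ is the game \eqref{eq:game}. We write $\A^0$ and $\epsilon_0=2/(n-2)$ for $\A$ and $\epsilon$ at $\delta=0$. We have $|A_{ij}|\le2$, $|A_{ij}-A^0_{ij}|\le\delta$, and $n\epsilon\le9$. The constants $C$, and those implied by $O(\cdot)$, depend only on $a$.

We consider the initial conditions
\begin{equation}
\begin{split}
z_0&=-L,\qquad z_{n-1}=L,\\
z_j&=L\zeta_j+r_j\qquad(1\le j\le n-2),\\
\zeta_j&=-A^0_{j+1,0}-A^0_{j+1,1}=(2j-1)\epsilon_0-2,
\end{split}
\label{eq:init}
\end{equation}
where $(L,\mathbf r)$ belongs to the compact convex set $\Omega$ given by
\begin{equation}
\tfrac12L_*\le L\le2L_*,\qquad|r_j|\le R,\qquad\textstyle\sum_jr_j=0,
\end{equation}
with $L_*=nb_n/[(n-1)\delta]$. Since $\sum_j\zeta_j=0$, the $z_j$ add up to zero and define an interior state. We fix $R$ in Appendix~\ref{app:exist}. The constants below do not depend on $R$, provided $\delta$ is small enough in terms of $a$ and $R$. As $\delta L$ lies between two positive constants, the number $\vartheta=e^{-L/2}$ satisfies $L\vartheta=o(\delta)$ as $\delta\to0$, uniformly in $n$.

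Let $s=z_0$, $u=x_1/(x_0+x_1)=1/(1+e^{-s})$, and $Y_j(t)=\int_0^tf_j\,\dd t'$. For $2\le j\le n-1$, let $d_j=\min(j-1,n-j)$ be the cyclic distance from $j$ to $\{0,1\}$. We claim that $s$ reaches $L$ at a time $\tau=2L+O(1)$, and that on $[0,\tau]$
\begin{gather}
x_j\le\vartheta^{d_j}\qquad(2\le j\le n-1),\label{eq:small}\\
\dot s=1+g(u)+O(\delta)\ge1/C,\label{eq:sdot}\\
Y_j=A^0_{j0}(L+s_-)+A^0_{j1}s_++O(1),\label{eq:Y}
\end{gather}
where $s_-=\min(s,0)$ and $s_+=\max(s,0)$.

Suppose that Eq.~\eqref{eq:small} and $s\le L$ hold on an interval $[0,t]$. Then $x_0+x_1=1-O(\vartheta)$, and Eq.~\eqref{eq:z} gives Eq.~\eqref{eq:sdot}. The functions $u(1-u)$, $\varphi(u)$, and $\varphi(1-u)$ are $O(e^{-|s|})$. Up to an error $O(e^{-|s|}+\delta)$, the ratio $x_0/\dot s$ therefore equals $1$ for $s<0$ and $0$ for $s>0$, and the reverse holds for $x_1/\dot s$. Integrating in $s$ and using $\delta L=O(1)$, we find
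\begin{equation}
\begin{split}
\int_0^tx_0\,\dd t'&=L+s_-+O(1),\\
\int_0^tx_1\,\dd t'&=s_++O(1).
\end{split}
\end{equation}
In the same way, the integrals of $\varphi(x_j)$, $1-S$, and $1-x_0-x_1$ are $O(1)$. This proves Eq.~\eqref{eq:Y} on $[0,t]$, together with $t=L+s+O(1)$.

We now recover Eq.~\eqref{eq:small} with a strict inequality. For $s\le0$ we use $x_j\le x_j/x_0$ and $Y_0=O(1)$. For $s\ge0$ we use $x_j\le x_j/x_1$ and $Y_1=L+O(1)$. In both cases
\begin{equation}
\begin{split}
\ln x_j&\le\sum_{i=0}^{j-1}z_i(0)+Y_j+O(1)\\
&\le-L\,m_j(s)+Rd_j+O(1).
\end{split}
\end{equation}
Here we used $|r_1+\dots+r_{j-1}|\le Rd_j$, which follows from $\sum_ir_i=0$. By Eqs.~\eqref{eq:init} and \eqref{eq:Y}, the function $m_j$ is affine on $[-L,0]$ and on $[0,L]$, with
\begin{equation}
\begin{split}
m_j(-L)&=1+\epsilon_0(j-1)(n-1-j),\\
m_j(0)&=\epsilon_0(j-1)(n-j),\\
m_j(L)&=1+\epsilon_0(j-2)(n-j).
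\end{split}
\end{equation}
The inequality $2\alpha\beta/(\alpha+\beta)\ge\min(\alpha,\beta)$ shows that all three values are at least $d_j$. Thus $\ln x_j\le-(L-R-C)d_j<-Ld_j/2$ for small $\delta$. The same estimate holds at $t=0$ without any assumption. By continuity, Eq.~\eqref{eq:small} remains valid until $s=L$, which proves the claim. Since $\dot s>0$, the time $\tau$ depends continuously on $(L,\mathbf r)$.

\section{Existence of the cycle}
\label{app:exist}

From here on $Y_j=Y_j(\tau)$. We define
\begin{equation}
\bar Y=\frac1n\sum_jY_j,\qquad B=\bar Y-\tfrac12(Y_0+Y_1).
\end{equation}
Since $f_j=\bar f+\dd\ln x_j/\dd t$, we have $B=\int_0^\tau Q\,\dd t-\frac12[\ln(x_0x_1)]_0^\tau$. The last term is $O(\vartheta)$, because $u(1-u)$ takes the same value at $s=\pm L$.

We integrate the two terms of Eq.~\eqref{eq:Q0} separately. The function $Q_0$ differs by $O(\vartheta)$ from its value on the edge at the same $u$, which is $O(u(1-u))$. Using Eq.~\eqref{eq:sdot} and $\dd s=\dd u/[u(1-u)]$, we obtain $\int_0^\tau Q_0\,\dd t=-b_n+O(\delta)$. For the other term we use $\tau=2L+O(1)$ and $\int_0^\tau(1-S)\,\dd t=O(1)$. The result is
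\begin{equation}
B=\frac{n-1}{n}\,\delta L-b_n+O(\delta).
\label{eq:B}
\end{equation}
For small $\delta$, $B$ is thus negative at $L=L_*/2$ and positive at $L=2L_*$.

Let $Y^*$ be the mean of $Y_2,\dots,Y_{n-1}$, and let
\begin{equation}
\hat r_j=Y^*-Y_{j+1}-L\zeta_j\qquad(1\le j\le n-2).
\end{equation}
These numbers add up to zero. By Eq.~\eqref{eq:Y}, $Y_{j+1}=-L\zeta_j+O(1)$, so that $|\hat r_j|\le C$ with $C$ independent of $R$. We choose $R$ equal to this constant. Let $\hat L$ be the point of $[L_*/2,2L_*]$ closest to $L-B$. The map $(L,\mathbf r)\mapsto(\hat L,\hat{\mathbf r})$ sends $\Omega$ continuously into itself, and by Brouwer's theorem it has a fixed point. The signs of $B$ exclude the ends of the interval, so $B=0$ at the fixed point.

It follows that $Y^*=\bar Y=\frac12(Y_0+Y_1)$. The condition $\hat{\mathbf r}=\mathbf r$ then reads $z_j(0)=\bar Y-Y_{j+1}$ for $1\le j\le n-2$. This relation also holds for $j=0$ and $j=n-1$, since $Y_1-Y_0=2L$. Therefore
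\begin{equation}
z_j(\tau)=z_j(0)+Y_{j+1}-Y_j=z_{j-1}(0)
\end{equation}
for all $j$. By the cyclic symmetry of the game, $x_j(t+\tau)=x_{j-1}(t)$ for all $t$. Equation~\eqref{eq:B} gives $L=L_*+O(1)$, and hence the value of $\tau$ in Eq.~\eqref{eq:cycle}. Finally, $x_0(0)=1-O(\vartheta)$, and each strategy attains this frequency in turn.

\section{Stability of the cycle}
\label{app:stab}

Let $\mathbf F(t)$ be the velocity \eqref{eq:z} along the cycle and $J(t)$ its Jacobian, which acts on perturbations $\bm\eta$ of $\mathbf z$ with $\sum_j\eta_j=0$. We identify perturbations that differ by a multiple of $\mathbf F$. Since $F_0=\dot s\ge1/C$ on $[0,\tau]$, we can represent them in the space $E=\{\sum_j\eta_j=0,\ \eta_0=0\}$, where they obey
\begin{equation}
\dot{\bm\eta}=J\bm\eta-\frac{(J\bm\eta)_0}{F_0}\,\mathbf F .
\label{eq:var}
\end{equation}
At the end of the passage we set
\begin{equation}
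\bm\eta'=\bm\eta(\tau)-\frac{\eta_1(\tau)}{F_1(\tau)}\,\mathbf F(\tau),
\label{eq:proj}
\end{equation}
and we define $\mathsf M:E\to E$ by $[\mathsf M\bm\eta(0)]_j=\eta'_{j+1}$. By the symmetry of the cycle, the nontrivial Floquet multipliers are the eigenvalues of $\mathsf M^n$.

To keep the estimates uniform in $n$ we use the weights $q_j=2^{-\min(j,n-j)}$ and the norm $\|\bm\eta\|^2=\sum_jq_j\eta_j^2$. They satisfy $\sum_jq_j\le3$, $q_{j\pm1}\le2q_j$, $2^{-d_j}\le2q_j$, and $\sum_jq_j|\eta_j|\le\sqrt3\,\|\bm\eta\|$. We say that a vector is $\mathcal O(\gamma)$ if its components have the form
\begin{equation}
\alpha\epsilon+\beta_j,\qquad|\alpha|\le C\gamma,\quad|\beta_j|\le C\gamma q_j .
\label{eq:class}
\end{equation}
Since $n\epsilon\le9$, both its Euclidean and its weighted norm are then $O(\gamma)$. By Eqs.~\eqref{eq:z} and \eqref{eq:small}, $\mathbf F=\mathcal O(1)$.

We first approximate $\mathsf M$. A perturbation $\bm\eta\in E$ changes the frequencies by $\xi_j=x_j(v_j-\sum_ix_iv_i)$, where $v_0=v_1=0$ and $v_{j+1}-v_j=\eta_j$. Summing along the shorter arc from $\{0,1\}$ to $j$, we find $|v_j|\le C2^{d_j/2}\|\bm\eta\|$. Equation~\eqref{eq:small} then gives $|\xi_j|\le C\vartheta q_j\|\bm\eta\|$ for all $j$. The same bound holds for $(J\bm\eta)_j$, which by Eq.~\eqref{eq:z} is a combination of $\xi_j$ and $\xi_{j+1}$ with bounded coefficients. The right side of Eq.~\eqref{eq:var} is thus $\mathcal O(\vartheta\|\bm\eta\|)$. Writing $\bm\eta$ for $\bm\eta(0)$ from now on, we obtain from Gr\"onwall's inequality
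\begin{equation}
\bm\eta(\tau)=\bm\eta+\mathcal O(L\vartheta\|\bm\eta\|).
\end{equation}
At $t=\tau$ we also have $x_0\le\vartheta$, so that $\mathbf F(\tau)=\mathbf F^\circ+\mathcal O(\vartheta)$. Here $\mathbf F^\circ$ is the velocity at the vertex $x_1=1$, with $F_0^\circ=1$, $F_1^\circ=w$, and $F_j^\circ=-\epsilon$ otherwise. Equation~\eqref{eq:proj} becomes
\begin{equation}
\bm\eta'=\bm\eta^\circ+\mathcal O(L\vartheta\|\bm\eta\|),\qquad\bm\eta^\circ=\bm\eta-\frac{\eta_1}{w}\mathbf F^\circ .
\label{eq:approx}
\end{equation}
Explicitly, $\eta_0^\circ=-\eta_1/w$, $\eta_1^\circ=0$, and $\eta_j^\circ=\eta_j+\epsilon\eta_1/w$ for $2\le j\le n-1$. These components add up to zero.

The leading term does not increase the Euclidean norm. Using $\sum_{j=2}^{n-1}\eta_j=-\eta_1$ and $(n-2)\epsilon=w+1$, we find
\begin{equation}
|\bm\eta^\circ|^2-|\bm\eta|^2=-\frac{\delta\,(w+1+\epsilon)}{w^2}\,\eta_1^2\le-\frac34\delta\,\eta_1^2 .
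\label{eq:diss}
\end{equation}
This loss involves a single component, and we need to spread it in order to absorb the error in Eq.~\eqref{eq:approx}. For $0<\mu\le1$ we introduce the form
\begin{equation}
W(\bm\eta)=\sum_{j=1}^{n-1}(1+\mu\chi_j)\eta_j^2,\qquad\chi_j=2^{j-n}-2^{-j}.
\end{equation}
Since $|\chi_j|\le q_j\le\frac12$, it is positive definite on $E$. We have $W(\mathsf M\bm\eta)=W_+(\bm\eta')$, where $W_+(\bm\eta')=\sum_{j=2}^n(1+\mu\chi_{j-1})(\eta_j')^2$ and the index $n$ stands for $0$. The increments $\chi_j-\chi_{j-1}=2^{j-n-1}+2^{-j}$ are at least $q_j/2$, and therefore
\begin{multline}
\sum_{j=2}^n\chi_{j-1}(\eta_j^\circ)^2-\sum_{j=1}^{n-1}\chi_j\eta_j^2\\
\le-\tfrac12\|\bm\eta\|^2+C|\eta_1|\,\|\bm\eta\|\le-\tfrac14\|\bm\eta\|^2+C_1\eta_1^2,
\end{multline}
with a constant $C_1\ge1$. We choose $\mu=\delta/(2C_1)$. With Eq.~\eqref{eq:diss}, this gives
\begin{equation}
W_+(\bm\eta^\circ)-W(\bm\eta)\le-\frac\mu4\|\bm\eta\|^2 .
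\end{equation}

It remains to compare $W_+(\bm\eta')$ with $W_+(\bm\eta^\circ)$. The difference $\bm\eta'-\bm\eta^\circ$ has the form \eqref{eq:class} with $\gamma=L\vartheta\|\bm\eta\|$. Its square contributes $O(\gamma^2)$, and the cross terms with the $\beta_j$ contribute $O(\gamma\|\bm\eta\|)$. Since $\sum_{j=2}^n\eta_j^\circ=0$, the cross term with $\alpha$ reduces to $2\alpha\epsilon\mu\sum_{j=2}^n\chi_{j-1}\eta_j^\circ$, which is also $O(\gamma\|\bm\eta\|)$. Hence
\begin{equation}
W(\mathsf M\bm\eta)-W(\bm\eta)\le\Big(CL\vartheta-\frac{\delta}{8C_1}\Big)\|\bm\eta\|^2 .
\end{equation}
As $L\vartheta=o(\delta)$ uniformly in $n$, the coefficient is negative for all $\delta$ below some $\delta_0(a)$. The map $\mathsf M$ then strictly decreases a positive definite form, and all its eigenvalues lie inside the unit circle.

\end{document}
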